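# Sharp Minimax Guarantees for One-Bit Recovery under Adversarial Sign Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector in $\mathbb R^n$ is observed through the signs of $m$ Gaussian measurements. An adversary who knows the vector and the measurements flips a fraction $\varepsilon$ of the signs. For every $\varepsilon<1/6$, we prove that the best correlation any estimator can guarantee is
$$\sqrt{1-\tfrac43\sin^2(\pi\varepsilon)},$$
up to an error $O(\sqrt{n/m})$. For small $\varepsilon$, the optimal angular error is therefore $(2/\sqrt3+o(1))\pi\varepsilon$, so neither the usual lower bound $\pi\varepsilon$ nor the usual upper bound $2\pi\varepsilon$ is sharp. An optimal attack reports the majority vote of three signals. An optimal estimator is the shortest vector in the convex hull of the signals compatible with the data. The proof rests on a sharp, dimension-free inequality for weighted medians of Gaussian projections.

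## I. Introduction

### A. Motivation

Taheri, Pedarsani and Thrampoulidis [1] computed the exact high-dimensional performance of convex estimators that recover a signal from corrupted signs. They also asked how well the best such estimator can do. In their model the signs are flipped at random, and the damage disappears as the oversampling ratio $\delta=m/n$ grows.

They remark that their results extend to adversarial flips. This is true when the flipped set is chosen without looking at the measurements. An adversary who does look causes an error that no amount of oversampling removes. This error is known to be of order $\varepsilon$, but order-wise bounds identify neither the best estimator nor the most damaging attack. Our aim is to find its exact value.

### B. Contributions

Define
$$\rho(\varepsilon):=\sqrt{1-\tfrac43\sin^2(\pi\varepsilon)}.\tag{1}$$
We show that for $\varepsilon<1/6$ the minimax correlation over *all* estimators is $\rho(\varepsilon)+O(\delta^{-1/2})$. One draw of the measurement vectors works simultaneously for every signal and every attack. With polynomially many measurements, the optimum can be approached to any fixed accuracy in polynomial time.

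The difficult part is to show that no attack beats the majority of three. An adversary may make the data compatible with arbitrarily many signals, spanning arbitrarily many dimensions, and bounds on their pairwise distances do not give (1). We use a dichotomy. If three of the signals nearly form the extremal triangle, we add a fourth and apply a Gaussian comparison argument. Otherwise, the weighted median of the projections has a restricted gradient, and we reduce the question to a one-dimensional variational problem.

For $1/6<\varepsilon<1/4$ our upper and lower bounds are close but do not match. We also do not determine the exact minimax value at a fixed finite $\delta$.

### C. Prior work

*(a) Sharp asymptotics under random noise.* Exact predictions are available for least-squares [12], for logistic regression [13], for general convex losses [1], [2], and for Bayes estimation [14]. In these works the noise is independent of the measurement vectors, given the noiseless linear measurements.

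*(b) Adversarial sign flips.* Robustness has been central to one-bit compressed sensing [3] since [4] and [5]. Efficient algorithms reach angular error $O(\varepsilon)$, in some cases up to logarithms [6], [7], [8]. Two-point arguments show that this order is necessary; see for example [9]. For large $\delta$, the best two-point argument gives the lower bound $\pi\varepsilon$. The embedding property of [4] and the triangle inequality give the upper bound $2\pi\varepsilon$ for any signal compatible with the data. Agnostic learners with near-optimal classification error [10], [11] lead to essentially the same factor two. To our knowledge, the minimax error was not known for any $\varepsilon\in(0,1/6)$, nor was its leading constant as $\varepsilon\to0$.

*(c) Minimax bias and optimal recovery.* Our quantity is a minimax bias in the sense of Huber [15]. That minimum-distance estimators are within a factor two of optimal goes back to Donoho and Liu [16]. Sharp factors for selection from arbitrary classes of densities appear in [19]. Estimating by the center of the feasible set is the classical principle of optimal recovery [17], and our contribution is to compute the radius of that set. The resulting inequality is an analogue of Jung's theorem [18]. Medians of one-dimensional projections were used for a different purpose in [20].

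### D. Organization and notation

Section II states the problem and Section III gives the main results. Section IV treats two special cases, and Section V concludes. The geometric inequalities are proved in the Appendix.

We write $\phi$ for the standard normal density, $Q$ for its upper tail, $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A *weight vector* has nonnegative entries that sum to one. Unit vectors $\mathbf w_1,\dots,\mathbf w_N$ are *balanced* if $\sum_ip_i\mathbf w_i=0$ for some weight vector $p$.

## II. Problem statement

**Assumption 1 (Gaussian measurements).** The rows $\mathbf a_1,\dots,\mathbf a_m$ of $\mathbf A$ are independent $\mathcal N(0,\mathbf I_n)$ vectors, and $n\ge3$.

For $\mathbf y\in\{\pm1\}^m$, let $d(\mathbf x,\mathbf y)$ be the fraction of indices with $y_i\ne\operatorname{sign}(\mathbf a_i^T\mathbf x)$, and put
$$K_\varepsilon(\mathbf y):=\{\mathbf x:\ \|\mathbf x\|=1,\ d(\mathbf x,\mathbf y)\le\varepsilon\}.$$
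A pair $(\mathbf x_0,\mathbf y)$ is *admissible* if $\mathbf x_0\in K_\varepsilon(\mathbf y)$. The adversary may choose any admissible pair after seeing $\mathbf A$. The estimator sees $\mathbf A$, $\mathbf y$ and $\varepsilon$.

As in [1], performance is measured by $\operatorname{corr}(\widehat{\mathbf x};\mathbf x_0)=|\langle\widehat{\mathbf x},\mathbf x_0\rangle|/\|\widehat{\mathbf x}\|$. The minimax correlation is
$$\mathcal C^\star(\mathbf A,\varepsilon):=\sup_{\widehat{\mathbf x}(\cdot)}\ \inf_{(\mathbf x_0,\mathbf y)\text{ admissible}}\operatorname{corr}(\widehat{\mathbf x}(\mathbf y);\mathbf x_0).$$

We analyze the estimator
$$\widehat{\mathbf x}_\varepsilon:=\arg\min\{\|\mathbf z\|:\ \mathbf z\in\overline{\operatorname{conv}}\,K_\varepsilon(\mathbf y)\}.\tag{2}$$
The optimality condition for (2) gives
$$\langle\widehat{\mathbf x}_\varepsilon,\mathbf x\rangle\ge\|\widehat{\mathbf x}_\varepsilon\|^2\qquad\text{for all }\mathbf x\in K_\varepsilon(\mathbf y).\tag{3}$$
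Its correlation with $\mathbf x_0$ is thus at least its norm.

## III. Main results

### A. Two geometric inequalities

Let $\mathbf g$ be a standard Gaussian vector. For unit vectors $\mathbf w_1,\dots,\mathbf w_N$ and a weight vector $\lambda$, define
$$\Gamma(\lambda):=\sqrt{\frac\pi2}\ \mathbb E\Big[\min_{t\in\mathbb R}\sum_i\lambda_i\,|\mathbf g^T\mathbf w_i-t|\Big].\tag{4}$$

**Theorem III.1 (Medians of Gaussian projections).** *Every balanced family of unit vectors, in any dimension, satisfies*
$$\max_\lambda\Gamma(\lambda)\ge\frac{\sqrt3}{2}.$$
*Equality holds for three coplanar vectors at mutual angles $2\pi/3$.*

The second inequality is its counterpart on the sphere. For unit vectors $\mathbf x_1,\dots,\mathbf x_N$, let
$$\mathcal D(\lambda):=\frac12\Big(1-\mathbb E\Big|\sum_i\lambda_i\operatorname{sign}(\mathbf g^T\mathbf x_i)\Big|\Big)\tag{5}$$
be the expected weight of the minority sign. For $\varepsilon\le1/4$, let $\bar\theta(\varepsilon)$ be the smallest nonnegative solution of
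$$\theta-\big(1-\tfrac{\sqrt3}2\big)\tan\theta=\pi\varepsilon.\tag{6}$$
The left side increases on $[0,\pi/3]$ and exceeds $\pi/4$ at $\pi/3$, so $\bar\theta(\varepsilon)<\pi/3$.

**Theorem III.2 (Radius of a confusable family).** *Suppose that $\mathcal D(\lambda)\le\varepsilon$ for every weight vector $\lambda$, and let $\mathbf z\in\operatorname{conv}\{\mathbf x_1,\dots,\mathbf x_N\}$.*

*(i) If $\varepsilon\le1/6$, then $\|\mathbf z\|\ge\rho(\varepsilon)$.*

*(ii) If $\varepsilon\le1/4$, then $\|\mathbf z\|\ge\cos\bar\theta(\varepsilon)$.*

### B. The minimax correlation

**Theorem III.3 (Sharp minimax guarantee).** *Let Assumption 1 hold. There is an absolute constant $C$ such that the following statements are true with $\Delta=C\sqrt{n/m}$.*

*(i) With probability at least $1-e^{-n}$, simultaneously for all $\varepsilon$ and all admissible pairs,*
$$\frac{\langle\widehat{\mathbf x}_\varepsilon,\mathbf x_0\rangle}{\|\widehat{\mathbf x}_\varepsilon\|}\ \ge\ \begin{cases}\rho(\varepsilon+\Delta),&\text{if }\varepsilon+\Delta\le1/6,\\ \cos\bar\theta(\varepsilon+\Delta),&\text{if }\varepsilon+\Delta\le1/4.\end{cases}$$

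*(ii) If $0<\eta\le\varepsilon\le1/4$, then $\mathcal C^\star(\mathbf A,\varepsilon)\le\rho(\varepsilon-\eta)$ with probability at least $1-3e^{-2m\eta^2}$.*

*In particular, for fixed $\varepsilon<1/6$, $\mathcal C^\star(\mathbf A,\varepsilon)\to\rho(\varepsilon)$ in probability as $m/n\to\infty$.*

*Proof.* (i) Consider the functions $\mathbf a\mapsto|\sum_j\lambda_j\operatorname{sign}(\mathbf a^T\mathbf x_j)|$, over all finite families and all weights. Halfspaces have Rademacher complexity $O(\sqrt{n/m})$. Passing to the convex hull does not change this complexity, and the contraction principle handles the absolute value [21], [23]. Symmetrization and the bounded differences inequality then show that, with probability at least $1-e^{-n}$, every such function has empirical mean within $2\Delta$ of its expectation.

Work on this event. For $\mathbf x_1,\dots,\mathbf x_N\in K_\varepsilon(\mathbf y)$ and any $\lambda$,
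$$\frac1m\sum_i\Big|\sum_j\lambda_j\operatorname{sign}(\mathbf a_i^T\mathbf x_j)\Big|\ \ge\ \sum_j\lambda_j\frac1m\sum_iy_i\operatorname{sign}(\mathbf a_i^T\mathbf x_j)\ \ge\ 1-2\varepsilon.$$
Hence $\mathcal D(\lambda)\le\varepsilon+\Delta$. Theorem III.2 now bounds the norm of every point of $\overline{\operatorname{conv}}\,K_\varepsilon(\mathbf y)$ from below, and (3) gives the claim.

(ii) Put $\varepsilon'=\varepsilon-\eta$ and fix unit vectors $\mathbf x_1,\mathbf x_2,\mathbf x_3$ at mutual angles $2\pi\varepsilon'$. Let $y_i$ be the majority of their three signs on $\mathbf a_i$. Two given signs differ with probability $2\varepsilon'$, and they differ exactly when one of them is the minority. By symmetry, each sign is the minority with probability $\varepsilon'$. Hoeffding's inequality puts all three vectors in $K_\varepsilon(\mathbf y)$ with the stated probability.

Their Gram matrix has largest eigenvalue $1+2\cos(2\pi\varepsilon')$. So for every unit vector $\widehat{\mathbf x}$,
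$$\frac13\sum_{j=1}^3\langle\widehat{\mathbf x},\mathbf x_j\rangle^2\le\frac{1+2\cos(2\pi\varepsilon')}3=\rho(\varepsilon')^2.\qquad\blacksquare$$

**Remark 1 (Why pairwise distances do not suffice).** For large $\delta$, any two compatible signals are within angle about $2\pi\varepsilon$. Jung's argument turns this into the guarantee $\sqrt{\cos2\pi\varepsilon}$ for (2). Large equiangular families show that nothing better follows from the diameter alone. The table compares the limiting correlations.

| $\varepsilon$ | Any compatible signal | Jung's bound | **Minimax value** | Two-point upper bound |
|---|---|---|---|---|
| 0.05 | 0.951 | 0.975 | **0.984** | 0.988 |
| 0.10 | 0.809 | 0.899 | **0.934** | 0.951 |
| 0.15 | 0.588 | 0.767 | **0.852** | 0.891 |

**Remark 2 (Larger corruption levels).** In the limit of large $\delta$, Theorem III.3 places the minimax correlation in $[0.728,0.735]$ at $\varepsilon=1/5$, and in $[0.549,0.578]$ as $\varepsilon\uparrow1/4$.

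## IV. Special cases

### A. Least-squares

Under random flips, least-squares has limiting squared correlation
$$\Big(1+\frac{1-\mu^2}{\mu^2(\delta-1)}\Big)^{-1},\qquad\mu=(1-2\varepsilon)\sqrt{2/\pi};$$
see [1], [12]. At $\varepsilon=0.1$ this exceeds $\rho(0.1)^2$ for every $\delta\ge12$. Part (ii) of Theorem III.3 applies at fixed $\delta$, with $\eta=m^{-1/4}$. So in this range no estimator, convex or not, attains the random-noise prediction against an adversary who sees the measurement vectors.

### B. Polynomially many measurements

We do not know how to evaluate (2) efficiently. With more measurements, the dimension reduction of Diakonikolas et al. [11] gives an efficient substitute.

**Corollary IV.1 (Polynomial time).** *Fix $\varepsilon,\eta>0$ with $\varepsilon+\eta\le1/6$. There are an exponent $k=k(\eta)$ and an algorithm running in time $\operatorname{poly}(m)$ with the following property. If $m\ge n^k$, then with probability tending to one as $n\to\infty$, its correlation is at least $\rho(\varepsilon+\eta)-\eta$ on every admissible pair.*

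*Proof.* Let $\zeta=\eta/10$. Let $P=\sum_{j=1}^Jc_jh_j$ be a truncation of the orthonormal Hermite expansion of $\operatorname{sign}$ with $L^2$ error at most $\zeta$. For unit $\mathbf x$, write $h_j(\mathbf a^T\mathbf x)=\langle H_j(\mathbf a),\mathbf x^{\otimes j}\rangle$, where $H_j$ is the normalized Hermite tensor.

For large $k$, two events hold with probability tending to one. First, the empirical mean of $|\operatorname{sign}-P|(\mathbf a_i^T\mathbf x)$ is at most $2\zeta$ for all unit $\mathbf x$. Indeed, this is a VC-subgraph class of dimension $O_J(n)$ with envelope $O_J((1+\|\mathbf a\|)^J)$ [23]. Second, by Chebyshev's inequality, the empirical second moment matrix of each $H_j$ has norm at most $4$.

Consequently, for every $\mathbf y$, the tensors $T_j=\frac1m\sum_iy_iH_j(\mathbf a_i)$ have Frobenius norm at most $2$. The polynomial $F(\mathbf v)=\sum_jc_j\langle T_j,\mathbf v^{\otimes j}\rangle$ is then $2J^2$-Lipschitz on the unit ball. On the sphere it is within $2\zeta$ of $1-2d(\cdot,\mathbf y)$.

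Flatten each $T_j$ into an $n\times n^{j-1}$ matrix. Let $\mathcal U$ be the span of all left singular vectors with singular value above $\zeta/J^2$, and let $\Pi$ be the projection onto $\mathcal U$. The dimension of $\mathcal U$ is bounded in terms of $\eta$. Replacing one tensor factor at a time gives $|F(\mathbf x)-F(\Pi\mathbf x)|\le\zeta$.

Take a $\zeta/(2J^2)$-net of the unit ball of $\mathcal U$ and keep the points with $F\ge1-2\varepsilon-4\zeta$. Output the shortest vector $\mathbf z$ in their convex hull. Every kept point $\mathbf v$ is the midpoint of two unit vectors $\mathbf v\pm\mathbf u$ with $\mathbf u\perp\mathcal U$, and both belong to $K_{\varepsilon+4\zeta}(\mathbf y)$. The proof of Theorem III.3 therefore gives $\|\mathbf z\|\ge\rho(\varepsilon+\eta)$ for large $n$. Finally, $\Pi\mathbf x_0$ is within $\zeta$ of a kept point, so $\langle\mathbf z,\mathbf x_0\rangle/\|\mathbf z\|\ge\|\mathbf z\|-\zeta$. $\blacksquare$

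## V. Conclusion

For corruption levels below $1/6$ and large oversampling ratios, we have found the exact minimax correlation, an estimator that attains it, and an attack that forces it. We conjecture that Theorem III.2(i) holds for all $\varepsilon\le1/3$. It also remains open to find the exact minimax value at fixed $\delta$, and the best value attainable in polynomial time with $O(n)$ measurements.

## Appendix: Analysis

### A. Technical tools

We use two classical Gaussian inequalities.

- **Slepian's inequality**, in Kahane's form [21, Thm. 3.11]. Suppose that $\partial_i\partial_jf\le0$ for $i\ne j$, in the sense of distributions. For a centered Gaussian vector $Z$ with fixed variances, $\mathbb Ef(Z)$ does not increase when the covariances increase.
- **Šidák's inequality** [22]. For a centered Gaussian pair $(U,V)$, $\Pr(|U|>s,|V|>t)\ge\Pr(|U|>s)\Pr(|V|>t)$.

**Lemma A.1.** *Let $(U,V,W)$ be a centered Gaussian vector with $\operatorname{Var}W=c^2>0$, $\operatorname{Var}(U\mid W)=a_0^2$ and $\operatorname{Var}(V\mid W)=b_0^2$. Then*
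$$\frac\pi2\Big(\mathbb E\max\{|U|+|V|,|W|\}\Big)^2\ \ge\ c^2+a_0^2+b_0^2+\frac4\pi a_0b_0.$$

*Proof.* Write $U=U'+\alpha W$ and $V=V'+\alpha'W$, with $(U',V')$ independent of $W$. Average over the symmetry $(U',V')\to-(U',V')$ and use convexity. This bounds the expectation below by $\mathbb E\psi(|U'|+|V'|)$, where $\psi(s)=\mathbb E\max\{s,|W|\}$.

The function $\psi$ is convex, and for $u,v\ge0$,
$$\psi(u+v)=\psi(u)+\psi(v)-\psi(0)+\int_0^u\!\!\int_0^v\psi''(s+t)\,dt\,ds.$$
By Šidák's inequality, making $U'$ and $V'$ independent can only lower the expectation. Assume that they are, and set $S=|U'|+|V'|$. Then $\sigma^2:=\mathbb ES^2=a_0^2+b_0^2+\frac4\pi a_0b_0$.

In polar coordinates, $S$ has the law of $R\sqrt{a_0^2+b_0^2}\cos(\varphi-\varphi_0)$. Here $R^2\sim\chi_2^2$, $\varphi$ is independent and uniform on $[0,\pi/2]$, and we may take $\varphi_0\in[0,\pi/4]$. The variable $|\varphi-\varphi_0|$ has the same law as $\vartheta(\varphi)=\max\{\varphi/2,\varphi-\varphi_0\}$. Define
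$$Y=(a_0^2+b_0^2)\cos^2\vartheta(\varphi),\qquad Y_0=\sigma^2\cos^2\varphi.$$
Both have mean $\sigma^2/2$. Since $\vartheta\le\varphi$ and $0\le\vartheta'\le1$, the ratio $Y/Y_0$ is nondecreasing in $\varphi$. So $Y_0-Y$ is first nonnegative and then nonpositive.

The function $G(u)=\mathbb E\psi(R\sqrt u)$ is concave, because $\psi'(s)/s=\Pr(|W|<s)/s$ decreases. Hence $G'(Y)$ is nondecreasing in $\varphi$, and
$$\mathbb EG(Y_0)-\mathbb EG(Y)\le\mathbb E[G'(Y)(Y_0-Y)]\le0.$$
Finally, $R\sqrt{Y_0}$ is the modulus of an $\mathcal N(0,\sigma^2)$ variable. The identity $\max\{|u|,|w|\}=\frac12(|u+w|+|u-w|)$ gives $\mathbb EG(Y_0)=\sqrt{2/\pi}\sqrt{\sigma^2+c^2}$. $\blacksquare$

In Sections B and C, the family $\mathbf w_1,\dots,\mathbf w_N$ is balanced with weights $p$. We write $X_i=\mathbf g^T\mathbf w_i$ and $r_{ij}=\langle\mathbf w_i,\mathbf w_j\rangle$, and we assume
$$r_{ij}>-\tfrac12\qquad\text{for all }i,j.\tag{7}$$
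The argument splits according to the value of
$$T:=\min_{i,j,l}\,(r_{ij}+r_{il}+r_{jl}).$$

### B. Families with a nearly extremal triple

**Lemma A.2.** *Suppose that $T\le-6/5$. There are four indices, relabeled $1,2,3,4$, with $b:=\|\mathbf w_3-\mathbf w_4\|>0$, such that the uniform weights $\lambda$ on them satisfy*
$$\Gamma(\lambda)\ge0.8705\qquad\text{or}\qquad\Gamma(\lambda)>\frac{\sqrt3}2+\frac b{16}.$$

*Proof.* **Choice of the four vectors.** Let $1,2,3$ attain $T$. Since the family is balanced, some index $4$ satisfies $r_{14}+r_{24}+r_{34}\le0$. Order the first three so that $r_{34}$ is the largest of these three terms. Put $h_{ij}=r_{ij}+\frac12>0$ and
$$\zeta=h_{13}+h_{23},\qquad\xi=h_{14}+h_{24},\qquad\chi=|h_{14}-h_{24}|.$$
The hypothesis gives $h_{12}+\zeta\le0.3$, and minimality of the triple gives $\zeta\le\xi$. The choice of the fourth vector gives $(\xi+\chi)/2\le h_{34}\le\frac32-\xi$. Therefore
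$$0\le\zeta\le\min\{\xi,0.3\},\qquad0\le\chi\le\min\{\xi,3-3\xi\}.\tag{8}$$

**Reduction to an explicit function.** Let $U=X_1-X_2$, $V=X_3-X_4$ and $W=X_1+X_2-X_3-X_4$. The minimum of $\sum_{i\le4}|X_i-t|$ is the sum of the two largest values minus the sum of the two smallest. This equals $\max\{|U|+|V|,|W|\}$. Direct computation gives
$$\begin{aligned}\operatorname{Var}U&=3-2h_{12}\ge2.4+2\zeta,\\ \operatorname{Var}V&=b^2=3-2h_{34}\ge2\xi>0,\\ \operatorname{Var}W&=6+2h_{12}+2h_{34}-2\zeta-2\xi\ge6-2\zeta-\xi\ge4.4.\end{aligned}$$
The three variances sum to $12-2\zeta-2\xi$. Also $|\mathbb E[UW]|\le\zeta+\chi$ and $\mathbb E[VW]=\zeta-\xi$.

Set $u=(\zeta+\chi)^2/4.4$ and $v=(\xi-\zeta)^2/4.4$. Lemma A.1 yields
$$(4\Gamma(\lambda))^2\ge12+H,\qquad H:=\frac4\pi\sqrt{(2.4+2\zeta-u)(b^2-v)}-2\zeta-2\xi-u-v.\tag{9}$$
We bound $H$ as a function of $(\zeta,\xi,\chi,b)$, subject only to (8) and $b^2\ge2\xi$.

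**The case $b\le0.1$.** Here $\zeta,\chi\le\xi\le b^2/2$, so $u\le b^4/4.4$ and $v\le b^4/17.6$. Thus
$$H\ge1.97\,b-2b^2-b^4\ge1.76\,b.\tag{10}$$
Since $(2\sqrt3+b/4)^2\le12+1.74\,b$, the second alternative holds.

**The case $b\ge0.1$.** The function $H$ increases with $b$ and decreases with $\chi$. If $\xi\le0.005$, lower $b$ to $0.1$, and (10) gives $H\ge0.176$.

Otherwise, lower $b^2$ to $2\xi$ and raise $\chi$ to its upper limit in (8). With $b^2=2\xi$, the function $H$ is concave in $(\zeta,\xi,\chi)$. Indeed, $u$ and $v$ are convex, and a geometric mean of nonnegative concave functions is concave. It suffices to check the vertices of the two faces $\chi=\xi$ and $\chi=3-3\xi$, restricted to $\xi\ge0.005$. The vertices with $\xi=0.005$ are covered by (10). The others are:

| $(\zeta,\xi,\chi)$ | $(0.3,0.3,0.3)$ | $(0,0.75,0.75)$ | $(0.3,0.75,0.75)$ | $(0,1,0)$ | $(0.3,1,0)$ |
|---|---|---|---|---|---|
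| $H$ is at least | 0.40 | 0.49 | 0.14 | 0.39 | 0.28 |

Hence $\Gamma(\lambda)\ge\sqrt{12.14}/4>0.8705$. $\blacksquare$

### C. Families without a nearly extremal triple

**Lemma A.3.** *If $T\ge-6/5$, then $\Gamma^\star:=\max_\lambda\Gamma(\lambda)\ge0.8705$.*

*Proof.* **One function close to all projections.** Let $\mathcal M$ be the set of functions $M$ with $M(0)=0$ and
$$M(\mathbf g+\mathbf v)-M(\mathbf g)\ge\min_l\langle\mathbf w_l,\mathbf v\rangle\qquad\text{for all }\mathbf g,\mathbf v.\tag{11}$$
These functions are $1$-Lipschitz. The set $\mathcal M$ is convex, and it is compact in Gaussian $L^1$ by the Arzelà–Ascoli theorem and dominated convergence.

For each $\lambda$, the smallest $\lambda$-weighted median of the $X_i$ belongs to $\mathcal M$, because medians are monotone and commute with shifts. Apply the minimax theorem to $(\lambda,M)\mapsto\sum_i\lambda_i\mathbb E|X_i-M|$. It gives one $M\in\mathcal M$ such that
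$$\mathbb E|X_i-M|\le\sqrt{2/\pi}\ \Gamma^\star\qquad\text{for every }i.\tag{12}$$

**Choice of a pair.** Put $f_l=\mathbb E[MX_l]$, so that $\sum_lp_lf_l=0$. Let $i$ minimize $f$, and let $I=\{l:r_{il}\le1/2\}$. By (7),
$$0=\sum_lp_lr_{il}\ge-\tfrac12p(I)+\tfrac12(1-p(I)),$$
so $p(I)\ge1/2$. Let $j$ minimize $f$ over $I$. Since $f_j\ge f_i$,
$$\tfrac12(f_i+f_j)\le p(I)f_j+(1-p(I))f_i\le0.\tag{13}$$

Set $\beta^2=(1+r_{ij})/2\in[1/4,3/4]$ and $s=\sqrt{1-\beta^2}$. Let $Z$ be the coordinate of $\mathbf g$ along the unit vector $(\mathbf w_i+\mathbf w_j)/(2\beta)$. Then $(X_i+X_j)/2=\beta Z$. Also $|X_i-X_j|/2=s|Z'|$, where $Z'$ is an orthogonal Gaussian coordinate.

Define $D=\beta Z-M$. Averaging (12) over $i$ and $j$, and using (13), we obtain
$$\sqrt{2/\pi}\ \Gamma^\star\ge\mathbb E\max\{s|Z'|,|D|\},\qquad\mathbb E[ZD]\ge\beta.\tag{14}$$

For every $l$, (7) and the hypothesis on $T$ give $r_{il}+r_{jl}\ge-\min\{1,\frac65+r_{ij}\}$. Fix all coordinates other than $Z$. By (11), the derivative of $D$ with respect to $Z$ is at most
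$$k:=\beta+\frac1\beta\min\Big\{\frac12,\ \beta^2+\frac1{10}\Big\}.\tag{15}$$

**The one-dimensional problem.** Write $D=D_0+F_+-F_-$, where $D_0$ is $D$ clipped to $[-s|Z'|,s|Z'|]$ and $F_\pm=(\pm D-s|Z'|)_+$. For $z>0$ we have $D_0(z)-D_0(-z)\le2\min\{kz,s|Z'|\}$. Therefore
$$\mathbb E[ZD_0]\le\mathbb E\big[|Z|\min\{k|Z|,s|Z'|\}\big]\le c_1k+c_2s,\tag{16}$$
where integration in polar coordinates gives
$$c_1=\mathbb E\big[Z^2;\sqrt3|Z|<|Z'|\big]=\frac13-\frac{\sqrt3}{2\pi},\qquad c_2=\mathbb E\big[|ZZ'|;\sqrt3|Z|\ge|Z'|\big]=\frac3{2\pi}.$$

For $\nu\in(0,1)$, let $L>0$ solve $Q(L)=\nu\phi(L)$, and put
$$\omega(\nu):=\int_L^\infty(\nu\phi-Q)\,dz=(\nu+L)Q(L)-\phi(L).$$
The Mills ratio $Q(z)/\phi(z)$ is decreasing and smaller than $1/z$ for $z>0$. So $\nu L<1$, and $\nu\phi-Q\ge0$ on $[L,\infty)$. For any nonnegative Lipschitz $F$ with $F'\le k$, integration by parts gives
$$\mathbb E[(\nu Z-1)F(Z)]\le\int_L^\infty(\nu z-1)F\phi\,dz=\int_L^\infty F'(\nu\phi-Q)\,dz\le k\,\omega(\nu).$$
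Apply this to $z\mapsto F_+(z)$ and to $z\mapsto F_-(-z)$. Together with (14) and (16), it gives
$$\nu\beta\le\nu(c_1k+c_2s)+\mathbb E[F_++F_-]+2k\,\omega(\nu).$$
Since $\max\{s|Z'|,|D|\}=s|Z'|+F_++F_-$, we conclude that
$$\sqrt{2/\pi}\ \Gamma^\star\ge B_\nu(\beta):=\big(\sqrt{2/\pi}-\nu c_2\big)\sqrt{1-\beta^2}+\nu\beta-\big(\nu c_1+2\omega(\nu)\big)k.\tag{17}$$

**Evaluation.** On each side of $\beta^2=2/5$, the function $k$ is convex in $\beta$. Hence $B_\nu$ is concave there, and it is enough to evaluate it at endpoints. For $\nu=0.4,\ 0.5,\ 0.65$, the roots are $L\approx2.14,\ 1.57,\ 1.02$, and
$$\omega(0.4)<0.0007,\qquad\omega(0.5)<0.0042,\qquad\omega(0.65)<0.0199.$$
Substitution in (17) gives the following lower bounds on $B_\nu$.

| Range of $\beta^2$ | $\nu$ | Left endpoint | Right endpoint |
|---|---|---|---|
| $[1/4,\ 5/16]$ | 0.4 | 0.6962 | 0.6950 |
| $[5/16,\ 2/5]$ | 0.5 | 0.6948 | 0.6963 |
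| $[2/5,\ 1/2]$ | 0.5 | 0.6963 | 0.6962 |
| $[1/2,\ 3/4]$ | 0.65 | 0.6950 | 0.6951 |

Thus $\Gamma^\star\ge0.6948\sqrt{\pi/2}>0.8705$. $\blacksquare$

*Proof of Theorem III.1.* If some $r_{ij}\le-1/2$, equal weights on $i$ and $j$ give $\Gamma=\frac12\|\mathbf w_i-\mathbf w_j\|\ge\sqrt3/2$. Otherwise (7) holds, and Lemma A.2 or Lemma A.3 applies.

For the equilateral triple, let $M$ be the median of $X_1,X_2,X_3$. Then $|X_i-M|+|X_j-M|=|X_i-X_j|$ for $i\ne j$. So $\sqrt{\pi/2}\,\mathbb E|X_i-M|=\sqrt3/2$ for each $i$. It follows that $\Gamma(\lambda)\le\sqrt3/2$ for all $\lambda$, with equality for uniform weights. $\blacksquare$

### D. From medians to halfspaces

We now prove Theorem III.2. We may assume that $\varepsilon>0$ and that $\mathbf z$ is the shortest vector in the convex hull. Equal weights on two indices show that all mutual angles are at most $2\pi\varepsilon\le\pi/2$. In particular $\mathbf z\ne0$.

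Write $\mathbf z=\sum_ip_i\mathbf x_i$ and discard the vectors with $p_i=0$. By optimality, the remaining ones satisfy $\langle\mathbf x_i,\mathbf z\rangle=\|\mathbf z\|^2$. Put $\|\mathbf z\|=\cos\theta_\ast$, where we may assume $\theta_\ast>0$, and let $\mathbf e=\mathbf z/\|\mathbf z\|$. Then
$$\mathbf x_i=\cos\theta_\ast\,\mathbf e+\sin\theta_\ast\,\mathbf w_i$$
for a balanced family of unit vectors $\mathbf w_i\perp\mathbf e$.

Let $\mathcal D_\theta(\lambda)$ denote (5) with $\theta_\ast$ replaced by $\theta$. The minority weight is a concave function of $\sum_i\lambda_i\mathbf 1\{\mathbf g^T\mathbf x_i>0\}$, so Slepian's inequality applies to it. Decreasing $\theta$ increases all correlations. Hence
$$\mathcal D_\theta(\lambda)\le\varepsilon\qquad\text{for all }\lambda\text{ and all }\theta\le\theta_\ast.\tag{18}$$

**A representation by levels.** The $i$th sign is the sign of $X_i-\tau$, where $X_i=\mathbf g^T\mathbf w_i$ and $\tau=-\mathbf g^T\mathbf e\cot\theta$ is an independent $\mathcal N(0,\cot^2\theta)$ variable. For a fixed level $\tau$, define
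$$c_\lambda(\tau)=\mathbb E\min\Big\{\sum_i\lambda_i\mathbf 1\{X_i>\tau\},\ \sum_i\lambda_i\mathbf 1\{X_i<\tau\}\Big\}.$$
Clearly $c_\lambda(\tau)\le Q(|\tau|)$. Therefore
$$S_q(\lambda):=\sqrt{\frac\pi2}\int\big(Q(|\tau|)-c_\lambda(\tau)\big)e^{-q\tau^2/2}\,d\tau$$
is nonincreasing in $q\ge0$.

Averaging $Q(|\tau|)$ over the random level gives the probability that the $i$th sign differs from $\operatorname{sign}(\mathbf g^T\mathbf e)$, which is $\theta/\pi$. Also, integrating the minority weight over all levels gives the minimum in (4). These two facts yield
$$\pi\mathcal D_\theta(\lambda)=\theta-S_{\tan^2\theta}(\lambda)\tan\theta,\qquad S_q(\lambda)\le S_0(\lambda)=1-\Gamma(\lambda).\tag{19}$$

**Proof of (ii).** Theorem III.1, (18) and (19) give $\theta-(1-\sqrt3/2)\tan\theta\le\pi\varepsilon$ for all $\theta\le\theta_\ast$. Hence $\theta_\ast\le\bar\theta(\varepsilon)$.

**Proof of (i).** Define $\theta$ by $\sin\theta=\frac2{\sqrt3}\sin\pi\varepsilon$, so that $\cos\theta=\rho(\varepsilon)$. Since $\varepsilon\le1/6$, we have $q:=\tan^2\theta\le1/2$. Suppose for contradiction that $\theta_\ast>\theta$. Then
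$$\|\mathbf w_i-\mathbf w_j\|\le\frac{2\sin\pi\varepsilon}{\sin\theta_\ast}<\sqrt3,$$
so (7) holds.

Write $c_\triangle$ and $S_q^\triangle$ for the quantities above in the case of the equilateral triple with uniform weights. At latitude $\theta$, that triple has mutual angles $2\pi\varepsilon$ and minority weight exactly $\varepsilon$. By (18) and (19), we reach a contradiction once we find $\lambda$ with
$$S_q(\lambda)<S_q^\triangle.\tag{20}$$

Formula (19) for the triple, at $\varepsilon=1/6$, gives
$$S_q^\triangle\ge S_{1/2}^\triangle=\sqrt2\Big(\arctan\frac1{\sqrt2}-\frac\pi6\Big)>0.1299.$$
If some $\lambda$ has $\Gamma(\lambda)\ge0.8705$, then $S_q(\lambda)\le0.1295$ and (20) follows.

By Lemmas A.2 and A.3, one case remains. There, $\lambda$ is uniform on four vectors and $\Gamma(\lambda)>\sqrt3/2+b/16$, with $b=\|\mathbf w_3-\mathbf w_4\|$. Let $E_{ij}(\tau)$ be the event that $\tau$ lies between $X_i$ and $X_j$. The size of the minority among the four signs equals
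$$\tfrac12\big(\mathbf 1_{E_{13}}+\mathbf 1_{E_{14}}+\mathbf 1_{E_{23}}+\mathbf 1_{E_{24}}\big)+\mathbf 1_{E_{12}\cap E_{34}}.$$
By (7) and Slepian's inequality, $\Pr(E_{ij}(\tau))$ is at most its value at correlation $-1/2$, which is $2c_\triangle(\tau)$. Therefore
$$c_\lambda(\tau)-c_\triangle(\tau)\le\tfrac14\Pr(E_{34}(\tau)).\tag{21}$$

The difference $V=X_3-X_4\sim\mathcal N(0,b^2)$ is independent of the midpoint $(X_3+X_4)/2\sim\mathcal N(0,1-b^2/4)$. So
$$\sqrt{\frac\pi2}\int\tau^2\Pr(E_{34}(\tau))\,d\tau=\sqrt{\frac\pi2}\ \mathbb E\Big[|V|\Big(1-\frac{b^2}4+\frac{V^2}{12}\Big)\Big]=b-\frac{b^3}{12}\le b.$$
Combining this with (21) and $0\le1-e^{-q\tau^2/2}\le q\tau^2/2$, we obtain
$$S_q^\triangle-S_q(\lambda)=\Gamma(\lambda)-\frac{\sqrt3}2-\sqrt{\frac\pi2}\int(c_\lambda-c_\triangle)\big(1-e^{-q\tau^2/2}\big)\,d\tau\ >\ \frac b{16}-\frac{qb}8\ \ge\ 0.$$
This proves (20) and completes the proof of Theorem III.2. $\blacksquare$
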